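\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\med}{Med}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sbpara}[1]{{\smallskip\noindent\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Anchored Deliberation: Stochastic Ordering on the Line\\ and Tight Distortion on Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In anchored sequential deliberation, random pairs of participants move their positions toward the current collective outcome and then bargain over a revision. Tu and Goel~\cite{TG} proved that, on the line and with a common anchoring strength $\lambda$, the expected stationary social cost weakly decreases in $\lambda$. Hence the distortion is at most $\frac{1+\sqrt2}{2}$. They left open the cases of unequal strengths and of median graphs.

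We first strengthen their theorem in their own model. The expectation of \emph{every nondecreasing convex function} of the stationary social cost weakly decreases in $\lambda$, and no other continuous function has this property for all populations. The expected cost decreases strictly unless the population has at most two bliss points. The proof rests on a coupling that also orders the stationary distributions on the line when strengths are unequal and everyone's responsiveness is scaled by a common factor.

We then define anchored stances on every finite median graph, with its cubes filled in. For these stances and arbitrary individual strengths, every stationary distribution has distortion at most $\frac{1+\sqrt{1+\rho}}{2}$. Here $\rho\ge1$ measures how strength depends on position, and $\rho=1$ when the two are independent. The bound is tight for every $\rho$. The comparison for individual populations does not extend: anchoring can be worse than no anchoring on a tree, and on the line with unequal strengths.
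\end{abstract}

\section{Introduction}
A large population cannot discuss a decision in a single meeting, but it can improve a proposal through many small ones. Mechanisms of this kind have been analyzed in computational social choice~\cite{GL,FGMS,GGM}. Their quality is measured by distortion~\cite{PR}, which compares the social cost of the result with the least possible cost.

One of the simplest is the sequential deliberation of Fain et al.~\cite{FGMS}, in which each random pair bargains with the previous agreement as its fallback. Tu and Goel~\cite{TG} added anchoring~\cite{TK}: the previous agreement also attracts the positions that the participants express. Their central theorem says that stronger anchoring never raises the expected long-run social cost. It concerns the mean of the cost, identical anchoring strengths, and a single issue. Each of these restrictions matters in practice.

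\begin{example}
A housing cooperative lets successive pairs of members amend a renovation plan. Only one plan will be built, so the cooperative cares about the risk of a very poor plan as well as about the average. Some members defer to the draft more than others, and the least deferential may share a point of view. The plan also has linked parts: a roof garden can be added only once the roof is reinforced.
\end{example}

We address all three features.

\subsection{Our model: deliberation with individual anchoring}
A participant has a bliss point $U$ and a \emph{responsiveness} $\eta_U\in(0,1]$. A population is any joint law of $(U,\eta_U)$. A common scale $s\in(0,1]$ lets us strengthen everyone's anchoring at once, and the participant's anchoring strength is $1-s\eta_U$. Round $t$ has three steps.
\begin{enumerate}
\item Draw two participants $(U,\eta_U)$ and $(V,\eta_V)$ independently.
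\item The stance $\widetilde U$ lies a fraction $s\eta_U$ of the way along a shortest path from $O_{t-1}$ to $U$. The stance $\widetilde V$ is defined likewise.
\item The pair agrees on $O_t=\med(\widetilde U,\widetilde V,O_{t-1})$.
\end{enumerate}
The \emph{homogeneous model} has $\eta_U\equiv1$ and $\lambda=1-s$. On the line, it is the model of~\cite{TG}. The \emph{unanchored process} is the homogeneous model with $\lambda=0$.

\subsection{Analytical assumptions}
\sbpara{Decision spaces.} By the line we mean a compact interval $I\subset\R$, with length $|I|$. We also consider finite metric trees and finite median graphs. Shortest paths in median graphs need not be unique, and Section~\ref{sec:median} specifies the stances there.

\sbpara{Bargaining.} The median in Step 3 is the Nash bargaining solution for the two stances, with ties broken toward $O_{t-1}$~\cite[Lemma~1]{FGMS}.

\sbpara{Social cost and distortion.} Let $\SC(x)=\E[d(x,U)]$ and $\OPT=\min_x\SC(x)$. When $\OPT>0$, the distortion of a random outcome $O$ is $\E[\SC(O)]/\OPT$.

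\subsection{Our results}
\sbpara{Convergence.} On the line and on trees, the process has a unique stationary distribution and converges to it geometrically, for any individual strengths (Theorem~\ref{thm:contraction}).

\sbpara{Stationary social cost.} Our main result is Theorem~\ref{thm:main}. In the homogeneous model on the line, let $X_\infty$ and $Y_\infty$ be the stationary outcomes for strengths $\lambda_1>\lambda_2$. Then
\[
\E[f(\SC(X_\infty))]\le\E[f(\SC(Y_\infty))]\qquad\text{for every nondecreasing convex }f.
\]
Theorem~3.1 of~\cite{TG} is the case $f(z)=z$. We show that the class of continuous functions cannot be enlarged, and that for $f(z)=z$ the inequality is strict exactly when there are at least three bliss points. We also bound the total cost of the slower convergence, uniformly in the number of rounds.

The proof in~\cite{TG} propagates the convexity of a value function. We instead run the two processes on the same participants and extrapolate their states linearly to $\lambda=1$. In each round, the extrapolated point moves toward the more anchored process without passing it.

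\sbpara{The outcome distribution.} On the line with any individual strengths, the drift at the stationary outcome decreases in convex order as $s$ decreases (Theorem~\ref{thm:convex}). Thus, in a fixed coordinate, the outcome concentrates monotonically around the deliberative fixed point. The corresponding result in~\cite{TG} is an upper bound on one moment in the homogeneous model.

\sbpara{Median graphs and unequal strengths.} Tu and Goel ask for extensions to unequal strengths and to median graphs, where they identify the definition of a stance as the obstacle. We give a definition and prove the tight stationary distortion bound $\frac{1+\sqrt{1+\rho}}{2}$ for both extensions together (Theorem~\ref{thm:median}). If responsiveness is independent of position, this is $\frac{1+\sqrt2}{2}$, however widely responsiveness varies. The route taken in~\cite{TG}, a comparison with the unanchored process, is not available: that comparison fails in each extension (Propositions~\ref{prop:unequal} and~\ref{prop:tree}).

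\subsection{Further related work}
\sbpara{Deliberation and distortion.} Fain et al.~\cite{FGMS} proved the bound $\frac{1+\sqrt2}{2}$ for the unanchored process on median graphs, where each cut evolves as a separate two-state chain. We use their decomposition of the cost into cuts, but anchoring makes the cuts interact. Other protocols use triads~\cite{GL}, or aggregate the conclusions of many groups~\cite{GGM,MYZ}.

\sbpara{Stochastic orders.} For weighted averages of i.i.d.\ variables, convex ordering follows from majorization of the weights~\cite{MP}. For Euler schemes it is obtained by propagating convexity; see~\cite{JP}. Our auxiliary point is the Richardson--Romberg extrapolation, which is used to reduce the bias of constant-step stochastic gradient descent~\cite{DDB}. Here we use a pathwise property of it to compare two step sizes.

\sbpara{Interpolation in metric spaces.} Interpolations along which distances are convex go back to Takahashi~\cite{Tak}, and convex choices of geodesics in cube complexes are studied in~\cite{HHP}. We also need the paths of different participants to be compatible. Our construction achieves this with a continuous analogue of parking~\cite{KW}.

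\subsection{Notation}
Let $\mu=\E[\min\{\eta_U,\eta_V\}]>0$. We write $K_s$ for the transition kernel, $W_1$ for the $1$-Wasserstein distance, and $z_+=\max\{z,0\}$. On the line, $G$ is the distribution function of $U$, and a round sends $x$ to $x+sD(x)$, where
\begin{equation}\label{eq:D}
D(x)=\med\bigl(\eta_U(U-x),\,\eta_V(V-x),\,0\bigr).
\end{equation}
The random function $D$ is nonincreasing and $1$-Lipschitz, being a median of three such functions. The \emph{drift} is $b(x)=\E[D(x)]$, and $w=-b'$ is defined almost everywhere. We use the Krylov--Bogolyubov theorem in the following form: an iteration of i.i.d.\ continuous maps of a compact metric space has a stationary distribution.

\section{Contraction analysis}\label{sec:contraction}
This section adapts the coupling and drift arguments of~\cite{TG}. In the homogeneous model, the contraction factor below is their $\frac{1+\lambda}{2}$.

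\begin{theorem}\label{thm:contraction}
On the line or a finite metric tree, for every population and all probability measures $\nu,\nu'$,
\[
W_1(\nu K_s,\nu'K_s)\le\Bigl(1-\frac{s\mu}{2}\Bigr)W_1(\nu,\nu').
\]
In particular, there is a unique stationary distribution $\pi_s$.
\end{theorem}

\begin{proof}
Fix the pair, let $[U,V]$ be the path joining its bliss points, and put $M=\med(U,V,x)$. The next outcome $N(x)$ is continuous in $x$. It lies on the path from $M$ to $x$, at distance
\[
\bigl(d(x,M)-s\min\{\eta_Ud(x,U),\eta_Vd(x,V)\}\bigr)_+
\]
from $M$. On $[U,V]$ we have $N(x)=x$. Off this path, $M$ is locally constant, and $d(x,U)$ and $d(x,V)$ differ from $d(x,M)$ by constants. Therefore
\[
d(N(x),N(y))\le\int_{[x,y]}\bigl(1-s\min\{\eta_U,\eta_V\}\ind_{z\notin[U,V]}\bigr)\,dz .
\]
All but countably many $z$ carry no population mass and split the space into two sides. Let $A_\tau$ and $B_\tau$ be the probabilities that a participant has responsiveness above $\tau$ and lies on the first or second side, respectively. Then
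\[
\E\bigl[\min\{\eta_U,\eta_V\}\ind_{z\notin[U,V]}\bigr]
=\int_0^1(A_\tau^2+B_\tau^2)\,d\tau
\ge\frac12\int_0^1(A_\tau+B_\tau)^2\,d\tau=\frac\mu2 .
\]
So $\E[d(N(x),N(y))]\le(1-s\mu/2)\,d(x,y)$. Integrate over an optimal coupling of $\nu$ and $\nu'$, and apply Banach's fixed-point theorem.
\end{proof}

\begin{lemma}\label{lem:drift}
On the line, $\mu/2\le w\le1$ almost everywhere, and $b$ has a unique zero $\theta\in I$. If $O_\infty\sim\pi_s$, then
\[
\E[b(O_\infty)]=0,\qquad \E[(O_\infty-\theta)^2]\le s|I|^2/\mu .
\]
In the homogeneous model, $w=G^2+(1-G)^2$ almost everywhere.
\end{lemma}

\begin{proof}
The preceding proof with $s=1$ gives $b(x)-b(y)\ge\frac\mu2(y-x)$ for $x<y$. Also, $b$ is $1$-Lipschitz and $b(\min I)\ge0\ge b(\max I)$. Stationarity of the first moment gives $\E[b(O_\infty)]=0$. Stationarity of the second gives
\[
0=2s\,\E[(O_\infty-\theta)b(O_\infty)]+s^2\,\E[D(O_\infty)^2]
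\le-s\mu\,\E[(O_\infty-\theta)^2]+s^2|I|^2 .
\]
In the homogeneous model, $D$ has slope $0$ between $U$ and $V$ and slope $-1$ elsewhere, which gives the formula for $w$.
\end{proof}

Following~\cite{TG}, we call $\theta$ the deliberative fixed point.

\section{Stationary social cost}\label{sec:cost}

\begin{theorem}\label{thm:main}
Consider the homogeneous model on the line, and let $0\le\lambda_2<\lambda_1<1$. Let $(X_t)$ and $(Y_t)$ be the processes with strengths $\lambda_1$ and $\lambda_2$, with stationary outcomes $X_\infty$ and $Y_\infty$.
\begin{enumerate}
\item[(a)] For every nondecreasing convex $f:[0,\infty)\to\R$,
\begin{equation}\label{eq:icx}
\E[f(\SC(X_\infty))]\le\E[f(\SC(Y_\infty))].
\end{equation}
\item[(b)] If a continuous $f$ satisfies~\eqref{eq:icx} for all populations on compact intervals and all $\lambda_2<\lambda_1$, then $f$ is nondecreasing and convex.
\item[(c)] If the support of $G$ has at least three points, then $\E[\SC(X_\infty)]<\E[\SC(Y_\infty)]$. Otherwise the two are equal.
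\item[(d)] If $X_0=Y_0=x_0$ and $m$ is a median of $G$, then for every $T\ge1$,
\[
\sum_{t=0}^{T-1}\E[\SC(X_t)-\SC(Y_t)]\le\Bigl(\frac1{1-\lambda_1}-\frac1{1-\lambda_2}\Bigr)|x_0-m| .
\]
\end{enumerate}
\end{theorem}

By (a), stronger anchoring weakly lowers every moment of the social cost of order at least one. It also weakly lowers the average cost over the worst $\alpha$-fraction of runs, for every $\alpha\in(0,1)$, since that average equals $\min_z\{z+\E[(\SC-z)_+]/\alpha\}$~\cite{RU}. The bound in (d) is attained as $T\to\infty$ by a unanimous population.

The main tool is the next lemma, which allows unequal responsiveness. Fix $0<s_1<s_2\le1$ and let $\gamma=1/s_1-1/s_2$. Given $x,y\in I$, apply the same pair to both states:
\[
x^+=x+s_1D(x),\qquad y^+=y+s_2D(y).
\]
Define the extrapolated points
\[
W=\frac{s_2x-s_1y}{s_2-s_1},\qquad W^+=\frac{s_2x^+-s_1y^+}{s_2-s_1}.
\]

\begin{lemma}\label{lem:coupling}
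Consider any population on the line. Let $g:\R\to\R$ be bounded and nondecreasing, with antiderivative $\Phi$. Let $C$ be Lipschitz on $I$, with $C'=gw$ almost everywhere. Then $W^+$ lies between $W$ and $x$, and
\begin{equation}\label{eq:identity}
C(y)-C(x)=\gamma\,\E[\Phi(W^+)-\Phi(W)]+R_1+\gamma\,\E[R_2],
\end{equation}
where the oriented integrals
\[
R_1=\int_x^y(g(r)-g(x))\,w(r)\,dr,\qquad R_2=\int_W^{W^+}(g(x)-g(r))\,dr
\]
are nonnegative. Consequently $\int C\,d\pi_{s_1}\le\int C\,d\pi_{s_2}$.
\end{lemma}

\begin{proof}
Since $D$ is nonincreasing and $1$-Lipschitz, $D(x)-D(y)=\kappa(y-x)$ for some $\kappa\in[0,1]$. Direct calculation gives
\begin{equation}\label{eq:W}
x-W=\frac{y-x}{\gamma s_2},\qquad
W^+-W=\frac{D(x)-D(y)}{\gamma}=s_2\kappa\,(x-W).
\end{equation}
As $s_2\kappa\in[0,1]$, the point $W^+$ lies between $W$ and $x$. Monotonicity of $g$ then gives $R_2\ge0$, and it also gives $R_1\ge0$. Next, using $\int_x^yw=b(x)-b(y)$ and~\eqref{eq:W},
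\begin{align*}
R_1&=C(y)-C(x)-g(x)\bigl(b(x)-b(y)\bigr),\\
\gamma\,\E[R_2]&=g(x)\bigl(b(x)-b(y)\bigr)-\gamma\,\E[\Phi(W^+)-\Phi(W)].
\end{align*}
Adding the two lines proves~\eqref{eq:identity}.

The chain $(x,y)\mapsto(x^+,y^+)$ on $I^2$ has a stationary law. By Theorem~\ref{thm:contraction}, its marginals are $\pi_{s_1}$ and $\pi_{s_2}$. Under this law, $W$ and $W^+$ have the same distribution. Averaging~\eqref{eq:identity} therefore gives
\begin{equation}\label{eq:gap}
\int C\,d\pi_{s_2}-\int C\,d\pi_{s_1}=\E[R_1]+\gamma\,\E[R_2]\ge0 .
\end{equation}
This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s_i=1-\lambda_i$, and let
\[
h(p)=\frac{2p-1}{p^2+(1-p)^2}=\frac{2(2p-1)}{1+(2p-1)^2}.
\]
This function increases strictly from $-1$ to $1$ on $[0,1]$. By Lemma~\ref{lem:drift}, $\SC'=2G-1=h(G)\,w$ almost everywhere.

\sbpara{Part (a).} Let $f'_+$ be the right derivative of $f$. The function $C=f\circ\SC$ is Lipschitz on $I$, and $C'=gw$ almost everywhere with $g=f'_+(\SC)\,h(G)$. To the right of a median, both factors of $g$ are nonnegative and nondecreasing. To its left, $f'_+(\SC)$ and $-h(G)$ are nonnegative and nonincreasing. So $g$ is nondecreasing on $I$. Extend it by constants and apply Lemma~\ref{lem:coupling}.

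\sbpara{Part (b).} Take $\lambda_2=0$ and let $\lambda_1\to1$. Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:limit}
f(\SC(\theta))\le\E[f(\SC(Y_\infty))].
\end{equation}
The unanchored process never leaves the support of $G$, so $Y_\infty$ lies in that support. It takes the value of each atom of $G$ with positive probability. Fix $0<A<B$.

First put mass $\frac{A}{2B}$ at each of $0$ and $2B$, and the rest at $B$. Then $\theta=B$ by symmetry, $\SC(B)=A$, and $\SC(0)=\SC(2B)=B$. So~\eqref{eq:limit} gives $f(A)\le f(B)$.

Next put mass $\frac{B}{A+B}$ at $0$ and the rest at $A+B$. The social costs of these points are $A$ and $B$. Both $b$ and $\SC$ are affine between them, so $\E[Y_\infty]=\theta$, and~\eqref{eq:limit} reads
\[
f\bigl((1-\tau)A+\tau B\bigr)\le(1-\tau)f(A)+\tau f(B)\quad\text{for some }\tau\in(0,1).
\]
Suppose $f$ exceeded one of its chords in $(0,\infty)$. The endpoints of a maximal interval on which it does so would violate this inequality. Hence $f$ is convex. Both properties extend to $0$ by continuity.

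\sbpara{Part (c).} The convex hull $[L,R]$ of the support is invariant, so we may take $I=[L,R]$. With at most two support points, $b$ and $\SC$ are affine on $I$. Both stationary means then equal $\theta$, and both expected costs equal $\SC(\theta)$.

Otherwise choose a support point $z\in(L,R)$, and take $g=h(G)$ and $C=\SC$. Then $g$ is not almost everywhere constant on any neighborhood of $z$. Consider the event
\[
\mathcal E=\{W<z<y\ \text{ and }\ W<W^+\}.
\]
On $\mathcal E$ we have $W<W^+\le x<y$, by~\eqref{eq:W}. If $R_1=0$, then $g=g(x)$ almost everywhere on $(x,y)$. If $R_2=0$, then $g=g(x)$ almost everywhere on $(W,W^+)$, and hence on $(W,x)$ by monotonicity. Since $z\in(W,y)$, these cannot both hold. By~\eqref{eq:gap}, it suffices to show that $\mathcal E$ has positive probability under the stationary joint law.

Suppose first that $X_0=Y_0=L$ and that every sampled bliss point equals $R$. Then
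\[
X_k=R-\lambda_1^k(R-L)<R-\lambda_2^k(R-L)=Y_k\qquad(k\ge1).
\]
Let $W_k$ be the extrapolated point of $(X_k,Y_k)$. Equation~\eqref{eq:W} with $\kappa=1$ gives $W_1=L$ and $W_k<W_{k+1}\le X_k$ for $k\ge1$. Let $k\ge1$ be the first index with $Y_k>z$. Then $W_k<z$: either $k=1$, or $W_k\le X_{k-1}<Y_{k-1}\le z$. So $\mathcal E$ holds at step $k$.

By continuity, there is $\delta>0$ such that $\mathcal E$ still holds at step $k$ when both initial states are within $\delta$ of $L$ and the bliss points of all $k+1$ rounds are within $\delta$ of $R$. From any pair of states, a fixed number of rounds with bliss points within $\delta/2$ of $L$ brings both states within $\delta$ of $L$. Since $L$ and $R$ are in the support, this whole sequence of draws has positive probability. By stationarity, $\Pr(\mathcal E)>0$.

\sbpara{Part (d).} Take $g=h(G)$ again. Then $\Phi$ is $1$-Lipschitz and is minimized at $m$. Sum~\eqref{eq:identity} along the coupled processes, for which $W_0=x_0$, and drop the nonnegative terms:
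\[
\sum_{t<T}\E[\SC(X_t)-\SC(Y_t)]\le\gamma\bigl(\Phi(x_0)-\E[\Phi(W_T)]\bigr)\le\gamma\,|x_0-m| .\qedhere
\]
\end{proof}

\section{The outcome distribution}\label{sec:outcome}
By Lemma~\ref{lem:drift}, the drift $b$ is a bi-Lipschitz change of coordinate that does not depend on $s$. In this coordinate the fixed point is the origin, and every stationary distribution has mean zero. We now show that these distributions are totally ordered by their spread.

\begin{theorem}\label{thm:convex}
Consider any population on the line, with any dependence between bliss point and responsiveness. Let $0<s_1<s_2\le1$, $X_\infty\sim\pi_{s_1}$ and $Y_\infty\sim\pi_{s_2}$. For every continuous convex function $F$ on $b(I)$,
\[
\E[F(b(X_\infty))]\le\E[F(b(Y_\infty))].
\]
\end{theorem}

\begin{proof}
By uniform approximation, we may assume that $F$ is piecewise linear. Since $b$ is decreasing, $g=-F'(b)$ is bounded and nondecreasing, for any choice of subgradients at the kinks. Moreover, $(F\circ b)'=gw$ almost everywhere. Extend $g$ by constants and apply Lemma~\ref{lem:coupling}.
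\end{proof}

In the homogeneous model, the identity $\SC'=h(G)\,w$ says that social cost is a convex function of $b$. This is why concentration lowers the cost even when $\theta$ is not a median. Unequal responsiveness changes the drift, and it can move $\theta$ away from the median.

\begin{proposition}\label{prop:unequal}
There is a population on the line with three bliss points and with responsiveness independent of position such that, for all small $s$, the expected stationary social cost exceeds that of the unanchored process.
\end{proposition}

The proof is in Appendix~\ref{app:examples}. The next section shows that the worst-case guarantee nevertheless survives.

\section{Stationary distortion on median graphs}\label{sec:median}
In this section, bliss points are vertices of a finite median graph, and we absorb $s$ into the responsiveness. For bliss points $u,v$ of positive probability, define
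\[
\mu(u,v)=\E[\min\{\eta_U,\eta_V\}\mid U=u,V=v],\qquad
a=\min_{u,v}\mu(u,v),\qquad \rho=\frac1a\max_{u,v}\mu(u,v).
\]
If responsiveness is independent of position, then $\rho=1$. If it always lies in $[\eta_{\min},\eta_{\max}]$, then $\rho\le\eta_{\max}/\eta_{\min}$.

\begin{theorem}\label{thm:median}
Consider any population on a finite median graph, with the outcome space and stances of Section~\ref{sec:stances}. A stationary distribution exists, and every stationary outcome satisfies
\[
\E[\SC(O_\infty)]\le\frac{1+\sqrt{1+\rho}}{2}\,\OPT .
\]
For every $\rho\ge1$, equality holds for some population on a single edge with $\OPT>0$. Moreover, if $O_0$ is the bliss point of a random participant, then for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E[\SC(O_t)]\le\Bigl(\frac{1+\sqrt{1+\rho}}{2}+\frac1{aT}\Bigr)\OPT .
\]
\end{theorem}

The theorem cannot be deduced by comparison with the unanchored process, even in the homogeneous model. The following example, proved in Appendix~\ref{app:examples}, is a tree, so it does not depend on how shortest paths are chosen.

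\begin{proposition}\label{prop:tree}
On the star with three unit edges, put masses $\frac23,\frac16,\frac16$ at the leaves. In the homogeneous model, the stationary distortion is $\frac{153}{130}<1.18$ at $\lambda=0$, and it tends to $\frac65$ as $\lambda\to1$.
\end{proposition}

\subsection{Anchored stances}\label{sec:stances}
\sbpara{The outcome space.} A \emph{halfspace} is a vertex set $H$ such that $H$ and its complement $H^c$ are nonempty and closed under shortest paths. The pair $\{H,H^c\}$ is a \emph{cut}. We use two standard facts about finite median graphs~\cite{BC}. The distance between two vertices is the number of cuts that separate them. Pairwise intersecting halfspaces have a common vertex (the Helly property). We allow each cut a length $\ell_H=\ell_{H^c}>0$.

Let $\cX$ be the set of vectors $x$, with one coordinate $x_H\in[0,1]$ for each halfspace, such that $x_H+x_{H^c}=1$ and
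\begin{equation}\label{eq:complex}
H\subsetneq J\quad\Longrightarrow\quad x_H=0\ \text{ or }\ x_J=1 .
\end{equation}
Its metric is $d(x,y)=\sum_{\{H,H^c\}}\ell_H|x_H-y_H|$, and a vertex $u$ is identified with $(\ind_{u\in H})_H$. This is the graph with its cubes filled in. A path gives an interval, and a tree gives a metric tree.

By the Helly property, the integer points of $\cX$ are exactly the vertices. Rounding the fractional cuts of $x$ at random, with means $x_H$, preserves~\eqref{eq:complex}. So any outcome $x$ can be replaced by a random vertex of expected social cost $\SC(x)$.

The space $\cX$ is closed under coordinatewise medians, because two of any three points satisfy the same alternative in~\eqref{eq:complex}. The median $M=\med(\widetilde U,\widetilde V,x)$ still maximizes the Nash product. Indeed, by the triangle inequality the two gains always sum to at most $2d(x,M)$, and $M$ gives each participant $d(x,M)$.

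\sbpara{The pouring rule.} Linear interpolation may violate~\eqref{eq:complex} by entering a halfspace before a larger one has been fully entered. We repair this by passing the movement to the larger halfspace. Fix once and for all an order of the halfspaces by nonincreasing size.

At the current outcome $x$, regard each halfspace $H$ as an empty container of capacity $c_H=\ell_H(1-x_H)$. Let supplies $0\le\sigma_H\le c_H$ be given. Process the halfspaces in order. When processing $H$, pour $\sigma_H$ into the containers $J\supseteq H$ in order, filling each before using the next. Nothing overflows, because $H$ itself is on this list and has received nothing from earlier supplies. Let $P(\sigma)$ be the final vector of contents.

\begin{lemma}\label{lem:pour}
\emph{(i)} If $\sigma\le\sigma'$ coordinatewise, then $P(\sigma)\le P(\sigma')$.

\emph{(ii)} If real weights satisfy $\omega_J\ge\omega_H$ whenever $J\supseteq H$, then $\sum_H\omega_HP(\sigma)_H\ge\sum_H\omega_H\sigma_H$.
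\end{lemma}

\begin{proof}
Suppose the list of $H$ is $J_1,\dots,J_n$, with current contents $z_1,\dots,z_n$. After $H$ is processed, the content of $J_j$ is
\begin{equation}\label{eq:pour}
\min\Bigl\{c_{J_j},\ z_j+\Bigl(\sigma_H-\sum_{i<j}(c_{J_i}-z_i)\Bigr)_+\Bigr\}.
\end{equation}
This is nondecreasing in $\sigma_H$ and in every $z_i$, so (i) follows by induction. Part (ii) holds because all of $\sigma_H$ ends up in halfspaces containing $H$.
\end{proof}

For a participant with bliss point $u$ and responsiveness $\eta$, let
\[
f(u,\eta)=P\bigl((\eta\,c_H\ind_{u\in H})_H\bigr).
\]
This vector vanishes on halfspaces that do not contain $u$. Define the stance $\tilde u$ by
\[
\tilde u_H=x_H+f_H(u,\eta)/\ell_H\quad\text{and}\quad\tilde u_{H^c}=1-\tilde u_H\qquad\text{for all }H\ni u .
\]
It depends only on the current outcome and on the participant's own type.

\begin{lemma}\label{lem:stance}
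The stance $\tilde u$ belongs to $\cX$, with $d(x,\tilde u)=\eta\,d(x,u)$ and $d(\tilde u,u)=(1-\eta)\,d(x,u)$. In particular, on a path it is the linear stance of~\cite{TG}.
\end{lemma}

\begin{proof}
Each coordinate moves toward that of $u$ without passing it. The total amount poured is $\eta\sum_{H\ni u}c_H=\eta\,d(x,u)$. This gives the two distances. It remains to check~\eqref{eq:complex} for $H\subsetneq J$.

Suppose $u\in H$. If $x_J=1$, then $\tilde u_J=1$. Otherwise $x_H=0$, so either $\tilde u_H=0$ or some supply reached $H$. In the latter case, $J$ came earlier on the list of that supply and is therefore full, so $\tilde u_J=1$.

If $u\notin J$, apply the same argument to $J^c\subsetneq H^c$. If $u\in J\setminus H$, then $\tilde u_H\le x_H$ and $\tilde u_J\ge x_J$, so the condition is inherited from $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:median}}
Let $q_H=\Pr(U\in H)$. From each cut choose the side of larger mass, breaking ties toward one fixed vertex. The chosen sides intersect pairwise, so they share a vertex $o$. Every $H\not\ni o$ has $q_H\le\frac12$, and
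\begin{equation}\label{eq:cuts}
\SC(x)=\sum_{H\not\ni o}\ell_H\bigl(q_H+(1-2q_H)x_H\bigr),\qquad
\OPT=\SC(o)=\sum_{H\not\ni o}\ell_Hq_H .
\end{equation}
Define
\[
\beta=\frac{\sqrt{1+\rho}-1}{2},\qquad
\psi(q)=\frac{1-2q}{(1-q)^2+\rho q^2},\qquad
\Psi(x)=\sum_{H\not\ni o}\ell_H\,\psi(q_H)\,x_H .
\]
With $r=q/(1-q)$ we have $\psi(q)=(1-r^2)/(1+\rho r^2)$. So $\psi$ decreases from $1$ to $0$ on $[0,\frac12]$. Since $\rho=4\beta(\beta+1)$,
\[
\beta\bigl((1-q)^2+\rho q^2\bigr)-\rho q(1-2q)=\beta\bigl(1-(2\beta+3)q\bigr)^2 .
\]
It follows that
\begin{equation}\label{eq:psi}
\rho\,q\,\psi(q)\le\beta,\qquad\text{with equality at }q=1/(2\beta+3).
\end{equation}

\begin{lemma}\label{lem:potential}
For every $x\in\cX$, the next outcome $x^+$ satisfies
\[
\SC(x)+\frac1a\,\E[\Psi(x^+)-\Psi(x)]\le(1+\beta)\,\OPT .
\]
\end{lemma}

\begin{proof}
Let $\Delta_H=\min\{f_H(U,\eta_U),f_H(V,\eta_V)\}$. The median moves a coordinate only when both stances move it in the same direction, and then by the smaller amount. Hence $\ell_H(x_H^+-x_H)=\Delta_H-\Delta_{H^c}$. We bound the two directions separately.

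\sbpara{Movement toward $o$.} Let $\sigma_J=\min\{\eta_U,\eta_V\}\,c_J\,\ind_{U,V\in J}$. This supply is below those of both participants, so $\Delta\ge P(\sigma)$ by Lemma~\ref{lem:pour}(i). Put $\omega_J=\psi(1-q_J)$ if $o\in J$, and $\omega_J=0$ otherwise. These weights are nonnegative and nondecreasing under inclusion. By Lemma~\ref{lem:pour}(ii), $\sum_J\omega_J\Delta_J\ge\sum_J\omega_J\sigma_J$. Now $\E[\sigma_J]\ge a\,q_J^2c_J$ and $c_{H^c}=\ell_Hx_H$, so
\begin{equation}\label{eq:gain}
\sum_{H\not\ni o}\psi(q_H)\,\E[\Delta_{H^c}]\ge a\sum_{H\not\ni o}\ell_H\,\psi(q_H)(1-q_H)^2x_H .
\end{equation}

\sbpara{Movement away from $o$.} Given $U$, let $\hat\eta$ be the minimum of two independent draws from the conditional law of $\eta_U$. Then $\E[\hat\eta\mid U]=\mu(U,U)\le\rho a$. Write $f_H=f_H(U,\eta_U)$, and recall that $f_H=0$ unless $U\in H$. Independence of the two participants and the Cauchy--Schwarz inequality give
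\[
\E[\Delta_H]=\int_0^\infty\Pr(f_H>\tau)^2\,d\tau
\le q_H\int_0^\infty\E\bigl[\Pr(f_H>\tau\mid U)^2\bigr]\,d\tau
=q_H\,\E[f_H(U,\hat\eta)].
\]
The last equality holds because $f_H(u,\cdot)$ is nondecreasing, by Lemma~\ref{lem:pour}(i). Next, Lemma~\ref{lem:pour}(ii) with $\omega_H=-\ind_{o\notin H}$ gives
\[
\sum_{H\not\ni o}f_H(U,\hat\eta)\le\hat\eta\sum_{H\not\ni o}c_H\ind_{U\in H}.
\]
Combining the last two displays with~\eqref{eq:psi}, we obtain
\begin{equation}\label{eq:loss}
\sum_{H\not\ni o}\psi(q_H)\,\E[\Delta_H]
\le\frac\beta\rho\,\E\Bigl[\sum_{H\not\ni o}f_H(U,\hat\eta)\Bigr]
\le a\beta\sum_{H\not\ni o}\ell_Hq_H(1-x_H).
\end{equation}

By~\eqref{eq:cuts}, \eqref{eq:gain} and~\eqref{eq:loss}, the left side of the claimed inequality is at most
\[
(1+\beta)\,\OPT+\sum_{H\not\ni o}\ell_Hx_H\bigl[1-2q_H-\psi(q_H)(1-q_H)^2-\beta q_H\bigr].
\]
Each bracket equals $q_H\bigl(\rho q_H\psi(q_H)-\beta\bigr)$, which is nonpositive by~\eqref{eq:psi}.
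\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
The space $\cX$ is compact, and by~\eqref{eq:pour} the update is continuous in $x$. So a stationary distribution exists. Averaging Lemma~\ref{lem:potential} over any such distribution gives the first bound, since $1+\beta=\frac{1+\sqrt{1+\rho}}{2}$.

For the finite-horizon bound, sum Lemma~\ref{lem:potential} over $t<T$. We have $0\le\Psi(x)\le d(x,o)$, so $\E[\Psi(O_0)-\Psi(O_T)]\le\E[d(U,o)]=\OPT$.

For tightness, take the edge $[0,1]$ and $q=1/(2\beta+3)$. Put mass $q$ at $1$ with responsiveness $1$, and mass $1-q$ at $0$ with responsiveness $1/\rho$. This population has parameter $\rho$, and $b(x)=q^2(1-x)-(1-q)^2x/\rho$. Since $\E[b(O_\infty)]=0$,
\[
\E[O_\infty]=\frac{\rho q^2}{(1-q)^2+\rho q^2}.
\]
By~\eqref{eq:cuts} and~\eqref{eq:psi}, the distortion is $1+\rho q\psi(q)=1+\beta$.
\end{proof}

\section{Conclusion}
On the line with a common strength, stronger anchoring is weakly better in the long run under every nondecreasing convex penalty on social cost. With unequal strengths or on trees, anchoring can hurt a particular population. With our stances, however, the worst-case stationary distortion on median graphs remains $\frac{1+\sqrt2}{2}$ whenever strength is independent of position, and Theorem~\ref{thm:median} gives the exact worst case in terms of $\rho$. For median graphs that are not trees, our bounds cover all stationary distributions and time averages. We have not proved that the stationary distribution is unique there, or that the law of $O_t$ converges.

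\appendix
\section{Omitted proofs from Sections~\ref{sec:outcome} and~\ref{sec:median}}\label{app:examples}
Both examples use a calculation from~\cite{FGMS}. For a cut with minority mass $q$, the unanchored outcome goes to the minority side with probability $q^2$, goes to the majority side with probability $(1-q)^2$, and otherwise keeps its side. At stationarity, the cut therefore contributes
\[
e(q)=\frac{(1-2q)\,q^2}{q^2+(1-q)^2}
\]
per unit length to the excess cost $\E[\SC(O_\infty)]-\OPT$.

\subsection{Proof of Proposition~\ref{prop:unequal}}
Put masses $\frac23,\frac3{10},\frac1{30}$ at $0,1,2$. Let responsiveness be $\frac12$ or $1$ with equal probability, independently of position. Then $\mu=\frac58$ and $\E[\eta_U]=\frac34$. For $x\in[0,1]$ we always have $\eta_U(1-x)\le\eta_V(2-x)$. Summing~\eqref{eq:D} over the pairs $\{0,0\}$, $\{1,1\}$, $\{2,2\}$ and $\{1,2\}$ gives
\[
b(x)=\frac58\Bigl(-\frac49x+\frac9{100}(1-x)+\frac1{900}(2-x)\Bigr)+\frac34\cdot\frac1{50}(1-x)
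=\frac58\cdot\frac{523-2518x}{4500}.
\]
So $\theta=\frac{523}{2518}$. On $[0,1]$ the excess cost is $x/3$. By Lemma~\ref{lem:drift}, the stationary excess tends to $\theta/3>0.069$ as $s\to0$. The unanchored excess is $e(\frac13)+e(\frac1{30})=\frac1{15}+\frac7{6315}<0.068$. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}
The heavy leaf $o$ is optimal, and $\OPT=\frac23$. The unanchored excess is $e(\frac13)+2e(\frac16)=\frac1{15}+\frac2{39}=\frac{23}{195}$, which gives distortion $\frac{153}{130}$.

Now let $s=1-\lambda\le\frac3{10}$. Let $\xi\in[0,2]$ be the distance from the current outcome to $o$, and let $\zeta$ be its change in one round, so that $|\zeta|\le2s$. There are three cases.
\begin{itemize}
\item Both participants are at $o$, which has probability $\frac49$. Then $\zeta=-s\xi$.
\item Exactly one is at $o$. Then $\zeta\le0$, with equality if $\xi\le1$.
\item Neither is at $o$, which has probability $\frac19$. Distance to $o$ is convex along paths, so both stances, and hence the new outcome, are within $(1-s)\xi+2s$ of $o$. Thus $\zeta\le s(2-\xi)$. Equality holds if $\xi\le\frac25$, because the stances then coincide and do not pass the center.
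\end{itemize}
So the conditional mean of $\zeta$ is at most $-\frac{5s}{9}(\xi-\frac25)$, with equality when $\xi\le\frac25$. At stationarity,
\[
0=\E\bigl[2(\xi-\tfrac25)\zeta+\zeta^2\bigr]\le-\tfrac{10s}{9}\,\E\bigl[(\xi-\tfrac25)^2\bigr]+4s^2 .
\]
As $s\to0$, the outcome therefore converges in probability to the point at distance $\frac25$ from $o$. That point has excess cost $\frac13\cdot\frac25=\frac2{15}$ and distortion $\frac65$. \qed

\end{document}
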